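# An Exact Spectral Criterion for Removing the Viscosity Term from a Parallel Method for Linear Common Variational Inclusion and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

This article determines which conditions on small singular values make viscosity unnecessary in the inertial Tseng–Mann parallel method, for linear data with constant step sizes and Mann weights. Let a closed set $\Sigma\subset[0,1]$ contain $0$, $1$ and the small singular values of the displacement operators of the method, and put $\sigma(s)=\min(\Sigma\cap[s,1])$. With summable viscosity and inertial terms, the method converges strongly on all such problems if and only if $\int_0^1\sigma(s)\,ds/s=\infty$. The criterion is exact for each fixed number $K\ge2$ of operators. For self-adjoint displacement operators, the weaker condition $\int_0^1\sqrt{\sigma(s)}\,ds/s=\infty$ is sufficient, and it is also necessary when countable families are admitted.

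## 1. Introduction

In what follows, $\mathcal H$ is a real Hilbert space and $[K]=\{1,\dots,K\}$. We consider the problem of finding $\bar x\in\mathcal H$ such that

$$0\in(F_i+G_i)\bar x\quad\text{and}\quad \bar x=S_i\bar x\qquad\text{for all } i\in[K],\tag{1}$$

where $F_i$ is monotone and Lipschitz continuous, $G_i$ is maximal monotone, and $S_i$ is demicontractive.

Mouktonglang et al. [1] solve (1) by computing $K$ candidates $U_1x,\dots,U_Kx$ and moving to the one farthest from the current point $x$. Each $U_i$ is a step of Tseng's method [2] followed by a Mann step. An earlier parallel method [3] was shown to converge weakly. Strong convergence is obtained in [1] from a viscosity term whose weights satisfy $\sum\theta_k=\infty$. For nonlinear data this condition cannot be dropped, by Hundal's example of alternating projections [4].

For linear data there are reasons to expect more. The iterates of one linear averaged operator converge strongly [5]. Products of three orthogonal projections can diverge [6], but Jones's theorem [7] shows that choosing the farthest subspace prevents this. Temlyakov [8] allowed choices that are farthest up to factors $t_k$ with $\sum t_k/k=\infty$, and Livshitz and Temlyakov [9] proved this condition necessary for nonincreasing $t_k$ and general dictionaries. Borodin and Kopecká [10] extended the theory to projections onto uniformly quasi-symmetric convex sets. Recently, Censor, Nisenbaum and Reich [11] proved strong convergence of the farthest-operator rule under bounded regularity of the operators and of the family of their fixed point sets. When specialized to linear operators, the convergence theorems in [7, 8, 10, 11] cover only the case in which every $I-U_i$ has closed range.

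We find the exact extent to which closed range can be relaxed by a spectral condition. Suppose that the data are linear, the step sizes and Mann weights are constant, and the small singular values of all $I-U_i$ lie in $\Sigma$. Theorem 15 shows that $\sum\theta_k=\infty$ can be dropped for all such problems precisely when

$$\int_0^1\sigma(s)\,\frac{ds}{s}=\infty .$$

This condition admits operators without closed range. Whenever it fails, there is a counterexample with two nonexpansive mappings, and another with three inclusions and no fixed point constraints. Neither example has ties between farthest candidates. Theorem 16 gives the corresponding criterion, with $\sqrt\sigma$ in place of $\sigma$, for countable self-adjoint families. To our knowledge, no such spectral criterion has appeared before.

The sufficiency proof extends the argument of Jones and Temlyakov [7, 8] by a spectral decomposition. The counterexamples move a vector through successive coordinate planes, as in [4, 6]. The main task is to do this with two operators whose small singular values are prescribed, while making the farthest-candidate rule itself produce the required order.

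## 2. Preliminaries

For a bounded linear operator $A$, put $|A|=(A^*A)^{1/2}$. We call the points of the spectrum $\operatorname{sp}|A|$ the singular values of $A$. The orthogonal projection onto a subspace $V$ is $P_V$, and $P_w$ is the projection onto the line through $w$. A complex Hilbert space is regarded as a real one by taking the real part of its inner product, which does not change singular values. For a family $\{U_i\}$, we always write $A_i=I-U_i$.

*Definition 1.* A linear operator $U$ is *averaged with constant* $\nu>0$ if

$$\|Ux\|^2\le\|x\|^2-\nu\|x-Ux\|^2\qquad\text{for all }x\in\mathcal H.\tag{2}$$

A *farthest orbit* of $\{U_i\}$ is a sequence $x_{k+1}=U_{i_k}x_k$ in which $i_k$ maximizes $\|A_ix_k\|$.

*Definition 2.* Let $\Sigma\subset[0,1]$ be closed, with $0,1\in\Sigma$. For $\beta>0$, put

$$\sigma(s)=\min(\Sigma\cap[s,1]),\qquad W_\beta(\Sigma)=\int_0^1\sigma(s)^\beta\,\frac{ds}{s}.$$

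A family of linear operators $\{U_i\}$ is *of class* $\Sigma$ if its members satisfy (2) with a common $\nu$, and there is $\delta\in(0,1)$ such that $\operatorname{sp}|A_i|\subset\Sigma\cup[\delta,2]$ for all $i$.

Since $\sigma$ is nondecreasing, the integral test gives

$$W_\beta(\Sigma)<\infty\iff\sum_m\frac{\sigma(m^{-2})^\beta}{m}<\infty\iff\sum_n\sigma(2^{-n})^\beta<\infty.\tag{3}$$

**Lemma 3** (See [12]). *If a linear operator $U$ satisfies (2), then $U=\alpha I+(1-\alpha)S$, where $\alpha=\nu/(1+\nu)$ and $S$ is linear and nonexpansive. If $\nu=1$ and $\tau>0$, then $U=(I+\tau G)^{-1}$ for a maximal monotone $G$ with linear graph.*

**Lemma 4** (Hardy's inequality, see [13]). *If $a_m\ge0$, then $\sum_m\big(\frac1m\sum_{j\le m}a_j\big)^2\le4\sum_ma_m^2$.*

The next lemma is the discrete case of Naimark's dilation theorem.

**Lemma 5** (See [14]). *Let $C_j$ be countably many positive operators on a complex Hilbert space $V$ with $\sum C_j\le I$, and let $|\kappa_j-\frac12|\le\frac12$. There is an operator $N$ on a space $V\oplus Y$ that satisfies (2) with $\nu=1$ and*

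$$P_VN^p|_V=I+\sum_j(\kappa_j^p-1)C_j\qquad(p\ge1).$$

*Moreover, $\operatorname{sp}|I-N|$ lies in the closure of $\{0\}\cup\{|1-\kappa_j|\}$.*

*Proof.* Add the point $\kappa=1$ with weight $I-\sum C_j$. Embed $V$ isometrically in $\bigoplus_jV$ by $x\mapsto(C_j^{1/2}x)_j$, and take $N=\bigoplus_j\kappa_jI$. □

## 3. Convergence Analysis

We study Algorithm 1 of [1] with constant $\tau_i$ and $\alpha_i$, omitting its stopping test. The solution set of (1) is denoted by $\Psi$.

> **Algorithm 1.** Choose $v_0,v_1\in\mathcal H$. For $k\ge1$:
>
> **Step 1.** Set $\rho_k=v_k+\theta_k(\Phi(v_k)-v_k)+\xi_k(v_k-v_{k-1})$.
>
> **Step 2.** Compute $U_i\rho_k$ for $i\in[K]$, where $U_ix=\alpha_ij+(1-\alpha_i)S_ij$ with
> $$h=(I+\tau_iG_i)^{-1}(x-\tau_iF_ix),\qquad j=h-\tau_i(F_ih-F_ix).$$
>
> **Step 3.** Let $v_{k+1}$ be a candidate $U_i\rho_k$ farthest from $\rho_k$.

*Assumption 6.* Each $F_i$ is linear, monotone and $\mathcal L_i$-Lipschitz continuous. Each $G_i$ is maximal monotone with linear graph. Each $S_i$ is bounded and linear, with $\|S_ix\|^2\le\|x\|^2+\mu_i\|x-S_ix\|^2$. Also, $0<\tau_i<1/\mathcal L_i$ and $0\le\mu_i<\alpha_i<1$.

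*Assumption 7.* There is $\delta\in(0,1)$ such that $\operatorname{sp}|I-U_i|\cap[0,\delta)\subset\Sigma$ for all $i$.

*Assumption 8.* $\Phi$ is a contraction, $\theta_k\in[0,1)$, $\xi_k\ge0$, and

$$\sum\theta_k<\infty,\qquad\sum\xi_k\|v_k-v_{k-1}\|<\infty.$$

When $\sum\theta_k<\infty$, the last condition follows from the hypothesis $\xi_k\|v_k-v_{k-1}\|=o(\theta_k)$ of [1].

**Lemma 9.** *Under Assumptions 6 and 7, the family $\{U_i\}$ is of class $\Sigma$, and its set of common fixed points is $\Psi$.*

*Proof.* Each $U_i$ is linear. Lemma 18 of [1], applied to the solution $0$, states that

$$\|U_ix\|^2+(1-\alpha_i)(\alpha_i-\mu_i)\|S_ij-j\|^2+(1-\tau_i^2\mathcal L_i^2)\|x-h\|^2\le\|x\|^2 .$$

Since $\|x-U_ix\|\le2\|x-h\|+\|S_ij-j\|$, inequality (2) follows. Moreover, $U_ix=x$ if and only if $x=h=j=S_ij$, which is (1) for the index $i$. □

**Lemma 10.** *Let $\{U_i\}$ be a finite or infinite family of class $\Sigma$. Suppose that $x_{k+1}=U_{i_k}x_k+\Delta_k$, where $i_k$ maximizes $\|A_ix_k\|$ and $\sum\|\Delta_k\|<\infty$. Then $\{x_k\}$ converges strongly to a common fixed point in each of the following cases:*

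*(i) $W_1(\Sigma)=\infty$;*

*(ii) every $U_i$ is self-adjoint and $W_{1/2}(\Sigma)=\infty$.*

*Proof.* Since $\|x_{k+1}\|\le\|x_k\|+\|\Delta_k\|$, the norms converge. By scaling, assume $\|x_k\|\le1$. Inequality (2) is equivalent to $2\langle A_ix,x\rangle\ge(1+\nu)\|A_ix\|^2$. Thus $A_i$ is monotone, and

$$\|x\|^2-\|U_ix\|^2\ge\frac{2\nu}{1+\nu}\langle A_ix,x\rangle .$$

Put $a_k^2=\langle A_{i_k}x_k,x_k\rangle$. Because $\|x_{k+1}\|^2\le\|U_{i_k}x_k\|^2+2\|\Delta_k\|$, we obtain

$$\sum_ka_k^2<\infty,\qquad\max_i\|A_ix_k\|\le\sqrt2\,a_k.\tag{4}$$

Fix $j<m$ with $s:=m^{-2}<\delta$, and put $A=A_{i_j}$. Write $x_m=y+z$, where $y$ is the spectral component of $x_m$ for $|A|$ on $[0,s)$. The rest of $\operatorname{sp}|A|$ lies in $[\delta\sigma(s),2]$. Therefore

$$\|Ay\|\le s,\qquad\delta\sigma(s)\|z\|\le\|Az\|\le\sqrt2\,a_m .$$

Expanding $\langle A(x_j\pm y),x_j\pm y\rangle\ge0$ gives $|\langle Ax_j,y\rangle|\le a_j^2+2s$.

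To bound $|\langle Ax_j,z\rangle|$, use $\|Ax_j\|\|z\|$ in case (i) and $a_j\langle Az,z\rangle^{1/2}$ in case (ii). With $\beta=1$ and $\beta=1/2$, respectively, this yields

$$|\langle A_{i_j}x_j,x_m\rangle|\le a_j^2+\frac2{m^2}+\frac{2a_ja_m}{(\delta\sigma(m^{-2}))^\beta}.\tag{5}$$

By Lemma 4 and the Cauchy–Schwarz inequality, $\sum_m\frac{a_m}m\sum_{j\le m}a_j<\infty$. In view of (3), there is an infinite set $\Lambda$ along which

$$\sigma(m^{-2})^{-\beta}a_m\sum_{j\le m}a_j\to0.$$

Summing (5) over $n\le j<m$, we find

$$\limsup_{m\in\Lambda}|\langle x_n-x_m,x_m\rangle|\le\sum_{j\ge n}(a_j^2+\|\Delta_j\|).$$

Now $\|x_n-x_m\|^2=\|x_n\|^2-\|x_m\|^2-2\langle x_n-x_m,x_m\rangle$. Hence $\limsup_{m\in\Lambda}\|x_n-x_m\|\to0$ as $n\to\infty$, and $\{x_n\}$ is a Cauchy sequence. Its limit is a common fixed point by (4). □

The counterexample for the converse of (i) will be an orthogonal sum. One summand fails to converge when the operators are applied in a prescribed order (Lemma 13). The other summands are finite-dimensional (Lemma 14) and make that order the farthest one. Their sizes are supplied by the following lemma.

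For an integer $B$, put $T_n=B^n$. The set of integers $m$ with $T_n\le m<T_{n+1}$ is called *stage $n$*.

**Lemma 11.** *There is an absolute integer $B\ge8$ with the following property. Let $n_0\ge1$, and let $\gamma_n>0$ satisfy $1/(2B)\le\gamma_{n+1}/\gamma_n\le2/B$. Suppose that real numbers $D_m$ satisfy*

$$|D_m|\le C\gamma_n,\qquad|D_{m+1}-D_m|\le C\gamma_n/T_n$$

*in every stage $n\ge n_0$. Then, for every sufficiently small $\eta>0$, there are real numbers $c_{j,l}$ with $\gamma_j\le|c_{j,l}|\le4\gamma_j$ such that, in every stage $n\ge n_0$,*

$$(-1)^n\Big(\eta D_m+\sum_{j\ge n_0}\sum_{l=1}^2c_{j,l}\,2^{-lm/T_j}\Big)>0.\tag{6}$$

*Proof.* In this proof the constants in $O(\cdot)$ are absolute, and $B$ is large. Let $D(t)$ be the piecewise linear function with $D(m+\frac12)=D_m$, extended as a constant to the left. Take $\eta$ so small that, for all $n\ge n_0$,

$$\eta|D(t)|+\eta T_n|D'(t)|\le\gamma_{n+1}/B\quad\text{a.e. on }[T_n/2,T_{n+1}/2].\tag{7}$$

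Put $\varphi_j(t)=2^{1-t/T_j}$. For numbers $|b_j|\le1$ to be chosen, define

$$h_j=\gamma_j\varphi_j\big[(-1)^j(1-\varphi_j)+b_j\big],\qquad f=\eta D+\sum_{j\ge n_0}h_j.$$

For $t>0$, both $|h_j|$ and $T_j|h_j'|$ are at most $3\gamma_j\varphi_j$. For $t\ge T_n/2$, we have $\varphi_{n-d}/\varphi_n\le2^{-(B^d-1)/2}$. Consequently, for such $t$,

$$\sum_{j<n}\frac{T_n}{T_j}\gamma_j\varphi_j=O(B^{-1})\gamma_n\varphi_n,\qquad\sum_{j>n}\gamma_j=O(B^{-1})\gamma_n.\tag{8}$$

The equations $f(T_n)=0$ form a linear system

$$b_n+\sum_{j\ne n}\frac{\gamma_j}{\gamma_n}\varphi_j(T_n)\,b_j=O(B^{-1}),\qquad n\ge n_0,$$

whose off-diagonal row sums are $O(B^{-1})$. A Neumann series in $\ell^\infty$ gives a solution with $b_n=O(B^{-1})$.

On $[T_n/2,3T_n/2]$ we have $\varphi_n\ge2^{-1/2}$, so (7) and (8) give

$$(-1)^nT_nf'/\gamma_n=(\ln2)\,\varphi_n(2\varphi_n-1)+O(B^{-1})>0\quad\text{a.e.}$$

On $[3T_n/2,T_{n+1}/2]$ we have $\varphi_n\le2^{-1/2}$ and $\varphi_{n+1}\ge2^{1/2}$. Thus

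$$(-1)^n(h_n+h_{n+1})\ge\tfrac14(\gamma_n\varphi_n+\gamma_{n+1}),$$

while the other terms of $f$ total $O(B^{-1})(\gamma_n\varphi_n+\gamma_{n+1})$.

It follows that $(-1)^nf>0$ on $(T_n,T_{n+1})$. Evaluating at $m+\frac12$ gives (6), with

$$c_{j,1}=2\gamma_j\big((-1)^j+b_j\big)2^{-1/(2T_j)},\qquad c_{j,2}=-4(-1)^j\gamma_j2^{-1/T_j}.\qquad\square$$

Fix this $B$. For Lemmas 12 and 13, suppose that $W_1(\Sigma)<\infty$. The numbers $\lambda_n=\sigma(2^{-n})$ belong to $\Sigma$, satisfy $\lambda_n\ge2^{-n}$, and are summable by (3). Choose a summable sequence $\lambda_n'\ge\lambda_n$ with $\lambda_n'/\lambda_n\to\infty$, and set

$$\ell_n=\sum_j2^{-|n-j|}\lambda_j',\qquad\gamma_n=\ell_n/T_n.$$

Then $\sum\ell_n<\infty$, $\lambda_n=o(\ell_n)$ and $\frac12\le\ell_{n+1}/\ell_n\le2$. In particular, $\{\gamma_n\}$ is admissible in Lemma 11.

Let $V$ be a complex Hilbert space with orthonormal basis $\{e_n\}_{n\ge n_0}$, and put $\Gamma e_n=\gamma_ne_n$. Define $J_ne_n=e_{n+1}$ and $J_ne_{n+1}=-e_n$, with $J_n$ zero on the other basis vectors. For operators depending on $n_0$, the notation $X=o(\Gamma)$ means that

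$$|\langle Xx,y\rangle|\le\epsilon(n_0)\|\Gamma^{1/2}x\|\|\Gamma^{1/2}y\|,\qquad\text{where }\epsilon(n_0)\to0\text{ as }n_0\to\infty.$$

Below, $C$ denotes constants independent of $m$, $n$ and $n_0$.

**Lemma 12.** *Let $H=\sum_{n\ge n_0}h_nJ_n$, where $h_n$ is real and $|h_n|\le3/T_n$. Suppose that operators*

$$E_p=I+pH-(1-2^{-p})\Gamma+o(\Gamma)$$

*are prescribed for some of the indices $p=1,2,3$. For large $n_0$, there is an operator $N$ on a space $V\oplus Y$ such that $P_VN^p|_V=E_p$ for these indices, $N$ satisfies (2) with $\nu=1$, and $\operatorname{sp}|I-N|\subset\Sigma\cup[\frac14,1]$.*

*Proof.* Define any unprescribed $E_p$ by taking its error term to be zero. We apply Lemma 5 with two groups of points.

Write $h_nJ_n=\mathrm i|h_n|(P_n^+-P_n^-)$, where $P_n^\pm$ are rank-one orthogonal projections in $\operatorname{span}\{e_n,e_{n+1}\}$. The first group of points and weights is

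$$\kappa_n^\pm=1-\lambda_n^2\pm\mathrm i\lambda_n\sqrt{1-\lambda_n^2},\qquad C_n^\pm=\frac{|h_n|}{\lambda_n}P_n^\pm .$$

Here $|\kappa_n^\pm-\frac12|=\frac12$ and $|1-\kappa_n^\pm|=\lambda_n\in\Sigma$. Also, $(\kappa_n^\pm)^p-1=\pm\mathrm ip\lambda_n+O(\lambda_n^2)$. Since $\lambda_n/T_n=o(\gamma_{n+1})$, this group contributes $pH+o(\Gamma)$ to the sum in Lemma 5. It remains to produce $-(1-2^{-p})\Gamma+X_p$ for certain operators $X_p=o(\Gamma)$.

Let $\chi=\exp(2\pi\mathrm i/7)$. For $l=0,\dots,6$, take

$$\kappa_l=\tfrac12+\tfrac14\chi^l,\qquad C_l=\frac17\Big(\Gamma+\sum_{q=1}^3\big(\chi^{-lq}Z_q+\chi^{lq}Z_q^*\big)\Big).$$

Then $\sum_lC_l=\Gamma$ and $\sum_l\chi^{lq}C_l=Z_q$ for $q=1,2,3$. Therefore

$$\sum_l(\kappa_l^p-1)C_l=-(1-2^{-p})\Gamma+\sum_{q=1}^p\binom pq2^{-p-q}Z_q.$$

Equating the last sum to $X_p$ gives an invertible triangular system, whose solution satisfies $Z_q=o(\Gamma)$. Thus $C_l\ge0$ for large $n_0$. Finally, $|1-\kappa_l|\in[\frac14,\frac34]$, and the sum of all weights has norm at most $\gamma_{n_0}+3\sum_{n\ge n_0}(2/B)^n<1$. □

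For a word $w$ in the letters $1,\dots,K$, let $U_w$ apply the corresponding operators, reading from left to right. We use the words

$$w_0=1112,\quad w_1=112\quad(K=2);\qquad\qquad w_0=13,\quad w_1=23\quad(K=3).$$

A *prefix* means a proper, possibly empty, initial segment of $w_0$ or $w_1$. Let $\mathcal N(w)$ be the set of letters that follow the prefix $w$ in these words. Their longest common prefix $u$ is followed by $1$ in $w_0$ and by $2$ in $w_1$. For every other prefix, $\mathcal N(w)$ has one element.

**Lemma 13.** *Let $K\in\{2,3\}$ and let $n_0$ be large. There are a family $U_1,\dots,U_K$ of class $\Sigma$ with $\nu=1$ and a sequence $\{y_m\}_{m\ge T_{n_0}}$ that does not converge strongly, with the following properties. For $m$ in stage $n$, we have $y_{m+1}=U_{w_\iota}y_m$, where $\iota=n\bmod2$. For all $i$ and all prefixes $w$,*

$$\|A_iU_wy_m\|\le C\gamma_n^{1/2},\qquad\|A_iU_w(y_{m+1}-y_m)\|\le C\gamma_n^{1/2}/T_n.\tag{9}$$

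*Proof.* We first construct a sequence in $V$. Put $(g_0,g_1)=(\frac{11}8,\frac54)$ if $K=2$, and $g_0=g_1=\frac12$ if $K=3$. Fix $n$, and write $\iota=n\bmod2$ and $M_n=T_{n+1}-T_n$.

On the real plane spanned by $e_n,e_{n+1}$, consider $\exp(M_n(\omega J_n-g_\iota\Gamma))$. By Duhamel's formula, it differs from the rotation through $M_n\omega$ by at most $2M_n\gamma_n\le2B\ell_n<1$. Its $(e_n,e_n)$ entry is therefore positive at $\omega=0$ and negative at $\omega=\pi/M_n$. Choose a zero $\omega_n$ between these values, so that $0<\omega_n<1/T_n$. The exponential then maps $e_n$ to a multiple of $e_{n+1}$ of norm at least $\exp(-2B\ell_n)$.

For $\iota=0,1$, set

$$H_\iota=\sum_{n\equiv\iota\ (\mathrm{mod}\ 2)}\omega_nJ_n,\qquad R_\iota=\exp(H_\iota-g_\iota\Gamma).$$

Start from $\zeta_{T_{n_0}}=e_{n_0}$, and put $\zeta_{m+1}=R_{n\bmod2}\,\zeta_m$ in stage $n$. In that stage,

$$\zeta_m,\zeta_{m+1}\in\operatorname{span}\{e_n,e_{n+1}\},\qquad\|\zeta_m\|\le1,\qquad\|\zeta_{m+1}-\zeta_m\|\le C/T_n.\tag{10}$$

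Thus $\zeta_m$ tends weakly to zero, while $\inf\|\zeta_m\|>0$ because $\sum\ell_n<\infty$.

Next we record an expansion. Put $\Omega e_n=e_n/T_n$. If $X$ and $X'$ are fixed real linear combinations of $H_0,H_1,\Gamma$, then $\|X^*x\|$ and $\|X'x\|$ are at most $C\|\Omega x\|$. Also, $T_n^{-2}=o(\gamma_n)$, since $\ell_n\ge2^{-n}$. Hence $XZX'=o(\Gamma)$ for uniformly bounded $Z$, and

$$\exp(X)\exp(X')=I+X+X'+o(\Gamma).\tag{11}$$

We now define the operators on $V\oplus Y_1\oplus Y_2$. In both cases below, Lemma 12 provides $N_i$ on $V\oplus Y_i$ for $i=1,2$. We let $U_i$ equal $N_i$ there and vanish on $Y_{3-i}$.

If $K=3$, choose $P_VN_1|_V=R_0$ and $P_VN_2|_V=R_1$, as (11) permits. Put $U_3=P_V$, and let $L$ be the inclusion of $V$.

If $K=2$, put $E=\exp(3H_1-2H_0-\Gamma/2)$. By (11),

$$E^{-1}R_0=I+3(H_0-H_1)-\tfrac78\Gamma+o(\Gamma),$$

$$E^{-1}R_1=I+2(H_0-H_1)-\tfrac34\Gamma+o(\Gamma).$$

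We may therefore choose

$$P_VN_1^3|_V=E^{-1}R_0,\qquad P_VN_1^2|_V=E^{-1}R_1,\qquad P_VN_2|_V=E.$$

Let $L=N_2E^{-1}:V\to V\oplus Y_2$. Then $P_VL=I$, so $U_2U_1^pL=N_2P_VN_1^p|_V$ for $p\ge1$.

In both cases,

$$P_VL=I,\qquad U_{w_\iota}L=LR_\iota\quad(\iota=0,1).$$

Hence $y_m=L\zeta_m$ satisfies the required recursion and does not converge strongly.

It remains to prove (9). Applying (11) to $\exp(X^*)\exp(X)$ gives, for all $\zeta\in V$,

$$\|L\zeta\|^2\le\|\zeta\|^2+C\|\Gamma^{1/2}\zeta\|^2,\qquad\|LR_\iota\zeta\|^2\ge\|R_\iota\zeta\|^2\ge\|\zeta\|^2-C\|\Gamma^{1/2}\zeta\|^2.$$

By (2), every step along either word, starting at $L\zeta$, has length at most $C\|\Gamma^{1/2}\zeta\|$. Each letter $i$ occurs in one of the words, so $\|A_ix\|\le C\|\Gamma^{1/2}\zeta\|$ at one of the points $x$ visited. All these points are within $C\|\Gamma^{1/2}\zeta\|$ of each other, and $\|A_i\|\le2$. Consequently,

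$$\|A_iU_wL\zeta\|\le C\|\Gamma^{1/2}\zeta\|$$

for every $i$ and every prefix $w$. Together with (10), this gives (9). □

**Lemma 14.** *Let $K\in\{2,3\}$. There are $c_0,\nu,\delta>0$, with $\nu=1$ when $K=3$, such that the following holds for every sufficiently small $\varepsilon>0$ and either choice of sign. There are operators $U_1,\dots,U_K$ on a finite-dimensional space satisfying (2), with $\operatorname{sp}|A_i|\subset\{0\}\cup[\delta,2]$, and a unit vector $a$ such that:*

*(i) $U_{w_0}a=U_{w_1}a=(1-\varepsilon)a$;*

*(ii) $\|A_iU_wa\|^2-\|A_jU_wa\|^2\ge c_0\varepsilon$ for every prefix $w$, every $i\in\mathcal N(w)$ and every $j\notin\mathcal N(w)$;*

*(iii) $c_0\varepsilon\le\pm\big(\|A_1U_ua\|^2-\|A_2U_ua\|^2\big)\le\varepsilon/c_0$.*

*Proof.* Suppose first that $K=2$. Let $f_0,\dots,f_4$ be an orthonormal basis of $\mathbb R^5$. For $0<\vartheta<1$, define $Qf_j=\vartheta f_{j+1}$ for $j<4$, and $Qf_4=0$. Put $z_p=Q^p(tf_0+f_1)$, where $t=\mp\frac14$. On $\mathbb R\oplus\mathbb R^5$, take

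$$U_1=1\oplus Q,\qquad a=\big(\sqrt{1-\varepsilon},\ \sqrt\varepsilon\,z_0/\|z_0\|\big).$$

Since $z_2$ and $z_3$ are orthogonal to $z_0$, the space

$$Z=\operatorname{span}\{U_1^pa-(1-\varepsilon)a:\ p=2,3\}$$

is orthogonal to $a$. Thus $U_2=I-P_Z$ fixes $a$ and gives (i). Moreover,

$$\psi_p:=\frac{\|z_0\|^2}{\varepsilon}\big(\|A_1U_1^pa\|^2-\|A_2U_1^pa\|^2\big)=\|z_p-z_{p+1}\|^2-\|P_Z(z_p-z_0)\|^2.$$

Let $(\varepsilon,\vartheta)\to(0,1)$. The plane $Z$ tends to $Z_*=\operatorname{span}\{z_2-z_0,z_3-z_0\}$, where the $z_p$ are now evaluated at $\vartheta=1$. At this limit,

$$\|z_p-z_{p+1}\|^2=2-2t+2t^2\quad(p=0,1,2),\qquad\|z_3-z_4\|^2=1-2t+2t^2,$$

and $\|z_p-z_0\|^2=2+2t^2$ for $p=2,3$. Hence

$$\psi_0\to2-2t+2t^2,\qquad\psi_1\to\operatorname{dist}(z_1-z_0,Z_*)^2,\qquad\psi_2\to-2t,\qquad\psi_3\to-1-2t.$$

The first limit is positive. So is the second, because $z_0,\dots,z_3$ are linearly independent. The third is $\pm\frac12$, and the fourth is negative. Fixing $\vartheta$ close to $1$ therefore gives (ii) and (iii) for all small $\varepsilon$. Since $\|Q\|=\vartheta$, we can take $\nu=(1-\vartheta^2)/4$ and $\delta=1-\vartheta$.

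Suppose now that $K=3$. In $\mathbb R^2$, let $a=(1,0)$ and $U_3=P_a$. Choose $\{t_1,t_2\}=\{1,0.81\}$ in the order dictated by the sign. For $j=1,2$, put

$$A_jx=\langle x,d_j\rangle d_j,\qquad d_j=\big(\sqrt\varepsilon,\sqrt{t_j-\varepsilon}\big).$$

Then $U_3U_ja=(1-\varepsilon)a$, $\|A_ja\|^2=\varepsilon t_j$ and $A_3a=0$. For $i,j\in\{1,2\}$, as $\varepsilon\to0$,

$$\varepsilon^{-1}\|A_3U_ja\|^2\to t_j\ge0.81,\qquad\varepsilon^{-1}\|A_iU_ja\|^2\to t_i\big(1-\sqrt{t_it_j}\big)^2\le0.19^2.$$

This proves (i)–(iii). Each $A_i$ is self-adjoint with spectrum in $\{0,0.81,1\}$, so we can take $\nu=1$ and $\delta=0.81$. □

**Theorem 15.** *Let $\Sigma$ be as in Definition 2.*

*(i) If $W_1(\Sigma)=\infty$ and Assumptions 6–8 hold, then every sequence generated by Algorithm 1 converges strongly to a point of $\Psi$.*

*(ii) If $W_1(\Sigma)<\infty$, then for each $K\ge2$ there are data on a separable Hilbert space satisfying Assumptions 6 and 7, and a point $v_1$, with the following property. For $\xi_k=0$, any $\Phi=cI$ with $0\le c<1$, and any summable $\{\theta_k\}\subset[0,1)$, the farthest candidate is unique at every step and $\{v_k\}$ does not converge strongly. The data can be chosen with $F_i=G_i=0$ and $S_i$ nonexpansive. For $K\ge3$, they can instead be chosen with $F_i=0$ and $S_i=I$.*

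*Proof.* (i) We have

$$\|v_{k+1}\|\le\|\rho_k\|\le\|v_k\|+\theta_k\|\Phi(0)\|+\xi_k\|v_k-v_{k-1}\|.$$

Hence $\{v_k\}$ is bounded and $\sum\|\rho_k-v_k\|<\infty$. Apply Lemmas 9 and 10 with $x_k=\rho_k$.

(ii) First let $K\in\{2,3\}$. Fix a large $n_0$, take the family and the vectors $y_m$ from Lemma 13, and put

$$D_m=\|A_1U_uy_m\|^2-\|A_2U_uy_m\|^2.$$

By (9), these numbers satisfy the hypotheses of Lemma 11. For a small $\eta>0$, let $c_{j,l}$ be the resulting coefficients.

For each $j\ge n_0$ and $l\in\{1,2\}$, take the system of Lemma 14 with the sign of $c_{j,l}$ and with $(1-\varepsilon)^2=2^{-l/T_j}$. Rescale its unit vector to a vector $a_{j,l}$ such that

$$\|A_1U_ua_{j,l}\|^2-\|A_2U_ua_{j,l}\|^2=c_{j,l}.$$

Since $\varepsilon$ is comparable to $1/T_j$, we have $\|a_{j,l}\|^2\le C\ell_j$, which is summable. For $a_{j,l}$, the differences in Lemma 14(ii) are at least $c_0^2|c_{j,l}|\ge c_0^2\gamma_j$.

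Form the orthogonal sum of all these systems and the system of Lemma 13. We again write $U_i$ for the resulting operators. They form a family of class $\Sigma$, with $\nu=1$ if $K=3$. Put

$$x_m=\sqrt\eta\,y_m\ \oplus\ \bigoplus_{j,l}2^{-lm/(2T_j)}a_{j,l}.$$

For $m$ in stage $n$, Lemmas 13 and 14(i) give $x_{m+1}=U_{w_\iota}x_m$, where $\iota=n\bmod2$.

We check that the farthest-candidate rule, started at $x_m$, selects exactly the letters of $w_\iota$. Squared displacements add over the summands. Let $w$ be a prefix, $i\in\mathcal N(w)$ and $i'\notin\mathcal N(w)$. Every finite-dimensional summand favors $i$ over $i'$. Keeping only the one indexed by $(n,1)$ and using (9), we get

$$\|A_iU_wx_m\|^2-\|A_{i'}U_wx_m\|^2\ge\big(c_0^22^{-B}-C\eta\big)\gamma_n.$$

The constants do not depend on $\eta$, so this is positive when $\eta$ is small. The only remaining choice is between $1$ and $2$ after the prefix $u$. There,

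$$\|A_1U_ux_m\|^2-\|A_2U_ux_m\|^2=\eta D_m+\sum_{j,l}c_{j,l}2^{-lm/T_j}.$$

By (6), the rule chooses $1$ for even $n$ and $2$ for odd $n$, as required. Hence the farthest orbit of $v_1:=x_{T_{n_0}}$ has no ties and passes through every $x_m$. It does not converge strongly, because $\{y_m\}$ does not.

Lemma 3 realizes the family with $K=2$ by nonexpansive mappings $S_i$ and suitable $\alpha_i$, with $F_i=G_i=0$. It realizes the family with $K=3$ by operators $G_i$, with $F_i=0$ and $S_i=I$. To increase $K$ in either example, add identity operators, which are never selected.

Finally, let $\xi_k=0$ and $\Phi=cI$. By homogeneity, $v_k$ is the $k$th point of this orbit multiplied by $\prod_{j<k}(1-(1-c)\theta_j)$. For summable $\theta_j$, these products have a positive limit. Thus $\{v_k\}$ does not converge strongly. □

In these examples $F_i=0$, so the adaptive step sizes in Algorithm 2 of [1] remain constant. Part (ii) therefore applies to that algorithm as well.

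**Theorem 16.** *Let $\Sigma$ be as in Definition 2.*

*(i) Suppose that $W_{1/2}(\Sigma)=\infty$. Then every farthest orbit of a finite or countable self-adjoint family of class $\Sigma$ converges strongly. If Assumptions 6–8 hold and every $U_i$ is self-adjoint, then Algorithm 1 converges strongly to a point of $\Psi$.*

*(ii) Suppose that $W_{1/2}(\Sigma)<\infty$. Then some countable self-adjoint family of class $\Sigma$ has a farthest orbit without ties that does not converge strongly.*

*Proof.* Part (i) follows from Lemma 10(ii), as in Theorem 15(i).

For (ii), put $\lambda_n=\sigma(2^{-n})$, and now let $\ell_n=\sum_j2^{-|n-j|}\sqrt{\lambda_j}$. This sequence is summable by (3). Divide the positive integers into consecutive blocks, the $n$th having $8^{n+1}$ elements. For $k$ in block $n$, set

$$h_k=\tfrac\pi2\,8^{-n-1},\qquad t_k=\sqrt{\lambda_n},\qquad p_k=\sqrt{h_k\ell_n},\qquad r_k=48\sum_{j\ge k}h_jp_j.$$

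From one block to the next, $p_k$ is multiplied by a factor in $[\frac14,\frac12]$. Therefore $16p_k<r_k\le48\pi p_k$ and $\sum r_k^2<\infty$.

In real $\ell^2$, start from $\zeta_1=e_1$. For $k$ in block $n$, obtain $\zeta_{k+1}$ by rotating $\zeta_k$ through the angle $h_k$ from $e_n$ toward $e_{n+1}$ and multiplying by $1-t_kh_k$. Then $\zeta_k$ tends weakly to zero, and $\inf\|\zeta_k\|>0$ because $\sum t_kh_k<\infty$.

The increments $d_k=\zeta_k-\zeta_{k+1}$ satisfy $\|d_k\|\le2h_k\|\zeta_k\|$ and $\langle d_k,\zeta_k\rangle\ge t_kh_k\|\zeta_k\|^2$. For $b_k=d_k/(t_k\langle d_k,\zeta_k\rangle^{1/2})$, it follows that

$$t_k^2\langle\zeta_k,b_k\rangle b_k=d_k,\qquad\|b_k\|^2\le4h_k/t_k^3<1,\qquad t_k^2\|b_k\|\le2p_k.$$

Adjoin further orthonormal vectors $f_k$ $(k\ge0)$ and $g_k$ $(k\ge1)$, and define

$$q_k=b_k+\sqrt{1-\|b_k\|^2}\,f_k,\qquad A_k=t_k^2P_{q_k}+P_{f_{k-1}}+P_{g_k}.$$

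The three directions are orthogonal, so $\operatorname{sp}A_k=\{0,t_k^2,1\}\subset\Sigma$. The operators $U_k=I-A_k$ thus form a self-adjoint family of class $\Sigma$ with $\nu=1$.

Put $s_k=t_k^2\langle\zeta_k,b_k\rangle$, so that $|s_k|\le2p_k$, and let $a_k=(r_k^2-s_k^2)^{1/2}$. Set

$$x_m=\zeta_m+\phi_mf_{m-1}+\sum_{k\ge m}a_kg_k,\qquad\phi_1=0,\quad\phi_{m+1}=-s_m\sqrt{1-\|b_m\|^2}.$$

Then $x_{m+1}=U_mx_m$ and $\|A_mx_m\|\ge r_m$. For $k>m$,

$$\|A_kx_m\|=\big(a_k^2+t_k^4\langle\zeta_m,b_k\rangle^2\big)^{1/2}\le r_k+2p_k\|\zeta_m-\zeta_k\|\le r_k+4\sum_{j=m}^{k-1}h_jp_j<r_m.$$

For $k<m$, we have $\|A_kx_m\|=t_k^2|\langle x_m,q_k\rangle|\le4p_k$. This displacement vanishes unless $k$ lies in the block of $m$ or in the preceding block, and in those cases $4p_k\le16p_m<r_m$. Hence $m$ is the unique farthest index at $x_m$. The orbit $\{x_m\}$ does not converge strongly, because $\{\zeta_m\}$ does not. □

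## 4. Application to Signal Recovery Problem

Suppose that a signal $x^\dagger\in\mathcal H$ is observed without noise through bounded linear filters, $b_i=M_ix^\dagger$ for $i\in[K]$. The least squares formulation is (1) with $F_i=M_i^*(M_i\,\cdot-b_i)$, $G_i=0$ and $S_i=I$.

**Corollary 17.** *Suppose that there are $c>0$ and positive numbers $s_j\to0$ such that no $M_i$ has a singular value in any of the intervals $(\exp(-c/s_j),s_j)$. If $\tau_i>0$, $\tau_i\|M_i\|^2<1$ and Assumption 8 holds, then Algorithm 1 converges strongly to a signal consistent with all observations.*

*Proof.* Translate $x^\dagger$ to the origin. The data become linear, and

$$A_i=\tau_iM_i^*M_i\,(I-\tau_iM_i^*M_i)$$

is self-adjoint. Take $\Sigma=\{0,1\}\cup\bigcup_i\operatorname{sp}A_i$. For some $c_1,c_2>0$ and all large $j$, this set avoids $(c_1\exp(-2c/s_j),c_2s_j^2)$. That interval contributes at least $2c\sqrt{c_2}-o(1)$ to $W_{1/2}(\Sigma)$. Since the intervals approach zero, $W_{1/2}(\Sigma)=\infty$, and Theorem 16(i) applies. □

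*Example 18.* Let $a>0$ and $s_{j+1}=\exp(-s_j^{-a})$, with $s_1\in(0,1)$ so small that $s_{j+1}\le s_j^2$ for all $j$. For $\Sigma=\{0,1\}\cup\{s_j\}$,

$$W_\beta(\Sigma)=\ln(1/s_1)+\sum_js_j^\beta\ln(s_j/s_{j+1}).$$

The $j$th term lies between $\frac12s_j^{\beta-a}$ and $s_j^{\beta-a}$, so the series diverges exactly when $a\ge\beta$. Theorems 15 and 16 give Table 1.

Table 1: Do all farthest orbits of families of class $\Sigma$ converge strongly?

| Families | $0<a<\frac12$ | $\frac12\le a<1$ | $a\ge1$ |
|---|---|---|---|
| $K$ linear operators, for any fixed $K\ge2$ | No | No | Yes |
| Countably many self-adjoint operators | No | Yes | Yes |

The gaps needed for convergence are thus very wide. If $\Sigma$ contains a positive sequence decreasing to zero with $s_{j+1}\ge s_j^q$ for some $q>1$, then $\sigma(s)\le s^{1/q}$ near zero and both integrals are finite. Polynomial, exponential and even doubly exponential spacing of the singular values is therefore not enough, by itself, to dispense with viscosity.

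## 5. Conclusions

For linear problems with constant step sizes and Mann weights, the condition $\sum\theta_k=\infty$ in [1] can be removed throughout the class determined by $\Sigma$ exactly when $W_1(\Sigma)=\infty$. Two operators suffice for necessity. For self-adjoint operators, $W_{1/2}(\Sigma)=\infty$ is sufficient, and it is necessary for countable families. We have not determined the exact criterion for a fixed finite number of self-adjoint operators.
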